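# EFFICIENT ESTIMATION WITH ERGODIC NUISANCE PARAMETERS AND FREELY SCHEDULED DIRECT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** A real parameter $\theta$ is measured through a known smooth channel, disturbed by a stationary ergodic noise of unknown law. At each instant the experimenter chooses, in the light of the past, between observing the output and observing the noise directly. We identify the information rate $C$ of this experiment. Suppose that $\theta$ is identifiable from one output, with a non-zero score, when the marginal law of the noise is given. Then $1/C$ is the least asymptotic variance of a regular procedure, it gives the exact local minimax risk, and a single schedule and estimate attain it. No mixing, Markov or moment condition is imposed on the noise. Complete knowledge of the law of the noise would raise the information by a factor of at most four.

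*AMS subject classification.* 62G05, 62G20, 62L05, 62M09.

*Key words and phrases.* Mixture models, direct observations, ergodic noise, sequential design, asymptotic efficiency.

## 1. Mixture models with direct observations on a dependent noise

Hasminskii and Ibragimov (1983) found the information bound for a mixture model supplemented by a sample from the mixing distribution. Bhanja and Ghosh (1992) attained it by an unbiased estimating equation, and Bickel and Ritov (1993) estimated the mixing distribution efficiently. Bhanja and Ghosh motivated the model by a signal sent over time through a noisy channel, which is calibrated by switching the signal off. All three papers take the nuisance values to be independent. Noise recorded over time seldom is, and then the timing of the calibrations matters as well as their number. How precisely can the signal be measured if the noise is only known to be stationary and ergodic? Can that precision be reached without knowing the law of the noise?

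We answer both questions for a scalar parameter, under a smoothness condition (A1) and an identifiability condition (A2), when the timing and the proportion of the direct observations are left to the experimenter. Theorem 1.7 gives the bound and a procedure attaining it. The converse rests on a finite sample inequality, (1.3), which holds for every schedule, every statistic and every stationary noise. It replaces an expansion of the likelihood, which is not available in this generality. Corollary 1.8 bounds the cost of not knowing the law of the noise, and Theorem 1.9 evaluates the information in five cases.

The closest earlier work on the choice of schedule concerns independent units. Hahn, Hirano and Karlan (2011) learn the best allocation from a pilot sample, and Armstrong (2022) shows that no sequential allocation does better. Dai, Gradu and Harshaw (2023) use online learning to compete with the best constant allocation probability for fixed outcomes. Under dependence, optimal designs are known for autoregressive errors (Kiefer and Wynn, 1984) and for comparing finite Markov chains (Glynn, Johari and Rasouli, 2020). The classical theory of adaptive estimation in time series assumes independent innovations (Kreiss, 1987; Drost, Klaassen and Werker, 1997).

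Several tools below are borrowed. The information in an estimating function is that of Godambe (1960), the weighting in (1.4) is that of Horvitz and Thompson (1952), and the selection rule is of the type studied by Auer et al. (2002). The passage to a limit over blocks follows the pattern of universal coding (Ziv and Lempel, 1978).

*Example 1.1.* In the example of Bhanja and Ghosh one observes at time $t$ either $X_t=\theta+\epsilon_t+\xi_t$ or, with the source switched off, $\xi_t$. The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known. Our results apply to every stationary ergodic real sequence $(\xi_t)$ independent of $(\epsilon_t)$.

The general model is as follows.

**Model.** Let $\mathcal X$ and $\Xi$ be standard Borel spaces and $\Theta$ a bounded open interval. For $\theta\in\bar\Theta$ and $y\in\Xi$, let $f(\cdot,\theta,y)$ be a probability density with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$, jointly measurable in its arguments. The noise $\xi=(\xi_1,\xi_2,\ldots)$ has a stationary ergodic law $\Gamma$, with $k$-dimensional marginals $\Gamma_k$. We write $G=\Gamma_1$. Given $\xi$, the outputs $X_t$ are independent with densities $f(\cdot,\theta,\xi_t)$.

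Let $\omega$ be an independent uniform variable. A *schedule* $D$ of length $k$ consists of measurable rules
$$\delta_t=d_t(\omega,W_1,\ldots,W_{t-1})\in\{0,1\},\qquad t\le k,$$
where $W_t=X_t$ if $\delta_t=1$ and $W_t=\xi_t$ if $\delta_t=0$. The data are $W=(\omega,W_1,\ldots,W_k)$, and a *statistic* is a real function of $W$. A *procedure* specifies, for each $n$, a schedule of length $n$ and an estimate $T_n$.

*Convention.* The variable $X_t$ is defined whether or not it is observed, so all schedules live on one probability space. We split $\omega$ freely into independent random devices. In particular, a random choice among finitely many schedules is again a schedule, and the choice is part of the data. The schedule which makes only direct observations is denoted by $D_0$. A dot denotes differentiation in $\theta$, $\|\cdot\|$ is a Hilbert space norm, sd stands for standard deviation, and $Z$ is a standard normal variable.

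Throughout we assume that

**(A1)** For every $y$, the map $\theta\mapsto r(\theta,y):=f(\cdot,\theta,y)^{1/2}$ from $\bar\Theta$ to $L_2(\mu)$ is twice continuously differentiable, and $\|\dot r\|,\|\ddot r\|\le B$ for a constant $B$.

Put $s=2\dot r/r$ where $r>0$, and $s=0$ elsewhere. Let
$$S_k:=\sum_{t\le k}s(X_t,\theta,\xi_t),\qquad I_0:=ES_1^2\le 4B^2 .$$
Thus $I_0$ would be the information per instant if both $X_t$ and $\xi_t$ were seen. For a statistic $F$ and $y\in\Xi^k$, write $b_F(\theta,y):=E_\theta(F\mid \xi=y)$.

Note that

(1) If $|F|\le K$, then
$$\dot b_F=E_\theta(FS_k\mid\xi=y),\qquad |\dot b_F|\le 2BK\sqrt k,\qquad |\ddot b_F|\le (2B+6B^2)Kk. \tag{1.1}$$
Indeed, $b_F=\langle \bar FR,R\rangle$, where $R=\bigotimes_t r(\theta,y_t)$ and $\bar F$ is $F$ averaged over $\omega$. Since $\langle r,\dot r\rangle=0$, we have $\|\dot R\|^2\le kB^2$ and $\|\ddot R\|\le k(B+2B^2)$.

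*Definition 1.1.* A *kernel* at $(\theta,\Gamma)$ is a square integrable statistic $\Psi$ with $E(\Psi\mid\xi)=0$ a.s. Its *value* is $2E\Psi S_k-E\Psi^2$. Let $C_k$ be the supremum of the values over all schedules of length $k$ and all their kernels. The *information rate* is
$$C=C(\theta,\Gamma):=\sup_k C_k/k. \tag{1.2}$$

**Lemma 1.1.** (a) *We have $C_{k+l}\ge C_k+C_l$, and $C_k/k\to C\le I_0$.*

(b) *For every schedule of length $k$ and every square integrable statistic $F$,*
$$|EFS_k|\le \sqrt{C_k}\,\{\operatorname{sd}F+\operatorname{sd}E(F\mid\xi)\}. \tag{1.3}$$

*Proof.* (a) Run two schedules one after the other with independent randomisation, and add their kernels. Given $\xi$, the two pairs of kernel and score are independent and centred. By stationarity the values therefore add. No value exceeds $ES_k^2=kI_0$. Convergence follows from superadditivity.

(b) Since $ES_k=0$, we may suppose $EF=0$. Let $D$ be the schedule and $0<\lambda<1$. Let $D^\lambda$ follow $D$ with probability $1-\lambda$ and $D_0$ with probability $\lambda$. Define
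$$\Psi(\theta):=\begin{cases}F/(1-\lambda)&\text{if }D\text{ is followed},\\ -b_F(\theta,\xi)/\lambda&\text{if }D_0\text{ is followed}.\end{cases} \tag{1.4}$$
This is a kernel for $D^\lambda$, with
$$E\Psi S_k=EFS_k,\qquad E\Psi^2=\frac{\|F\|^2}{1-\lambda}+\frac{\|b_F\|^2}{\lambda}. \tag{1.5}$$
Multiples of a kernel are kernels, so $(E\Psi S_k)^2\le C_kE\Psi^2$. The infimum of $E\Psi^2$ over $\lambda$ is $(\|F\|+\|b_F\|)^2$. ∎

The next lemma shows that one perturbation of the noise is least favourable for all schedules at once. For independent units and finitely many treatments, such a perturbation is the basis of Armstrong's (2022) bound. For $\phi\in L_2(\Gamma_k)$ put
$$H(D,\phi):=\|E(S_k-\phi(\xi)\mid W)\|^2 .$$

**Lemma 1.2.** *We have $C_k=\min_\phi\sup_D H(D,\phi)$, and the minimum is attained by a function with mean zero.*

*Proof.* For a kernel $\Psi$,
$$E\Psi S_k=E\Psi(S_k-\phi)\le\|\Psi\|H(D,\phi)^{1/2}.$$
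Hence $C_k\le\sup_DH(D,\phi)$ for every $\phi$.

For fixed $D$, the kernels form the orthogonal complement in $L_2(W)$ of $\{E(\phi\mid W):\phi\in L_2(\Gamma_k)\}$. So $\inf_\phi H(D,\phi)$ is the squared norm of the projection of $S_k$ on the kernels. This is the largest value of a kernel for $D$, and is at most $C_k$.

Take schedules $D_1,\ldots,D_l$ and $\varepsilon>0$. Suppose no $\phi$ has $H(D_j,\phi)<C_k+\varepsilon$ for all $j$. Then the convex set
$$\{z\in\mathbf R^l:\ \text{for some }\phi,\ z_j>H(D_j,\phi)-C_k-\varepsilon\text{ for all }j\}$$
misses the origin. Separation gives a probability vector $w$ with $\sum_jw_jH(D_j,\phi)\ge C_k+\varepsilon$ for every $\phi$. The left side is $H(D,\phi)$ for the schedule which picks $D_j$ with probability $w_j$. This contradicts the preceding paragraph.

The sets $\{\phi:H(D,\phi)\le C_k+\varepsilon\}$, indexed by $D$ and $\varepsilon$, thus have the finite intersection property. They are closed and convex, hence weakly closed. Those with $D=D_0$ are weakly compact, because $H(D_0,\phi)=\|\phi\|^2$. They therefore have a common point, and centring it does not increase any $H(D,\phi)$. ∎

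*Definition 1.2.* A procedure is *regular* at $(\theta,\Gamma)$, with limit $L$, if $\sqrt n(T_n-\theta_n)\Rightarrow L$ whenever the parameter is $\theta_n=\theta+h/\sqrt n$, $h\in\mathbf R$, and the law $\Lambda_n$ of $(\xi_1,\ldots,\xi_n)$ is contiguous to $\Gamma_n$.

**Lemma 1.3.** *Suppose that, along a sequence of sample sizes, $\sqrt n(T_n-\theta)-h\Rightarrow L$ under $(\theta+h/\sqrt n,\Gamma)$ for every $h$. Let $g$ be bounded with a bounded continuous derivative. If $E\{g(\sqrt n(T_n-\theta))\mid\xi\}$ tends in probability to a constant under $(\theta,\Gamma)$, then*
$$\Big(\int g'\,dL\Big)^2\le C\operatorname{Var}_L g. \tag{1.6}$$
*If (1.6) holds for all odd $g$ of this kind, then $\operatorname{Var}L\ge1/C$.*

*Proof.* Put $F_n=g(\sqrt n(T_n-\theta))$. By (1.1), (1.3) and $C_n\le nC$,
$$|E_{\theta+h/\sqrt n}F_n-E_\theta F_n|\le |h|\sqrt C\,\{\operatorname{sd}F_n+\operatorname{sd}E(F_n\mid\xi)\}+(B+3B^2)h^2\sup|g| .$$
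The left side tends to $|\int\{g(x+h)-g(x)\}\,dL(x)|$, and the expression in braces tends to $(\operatorname{Var}_Lg)^{1/2}$. Divide by $|h|$ and let $h\to0$ to get (1.6).

For the last claim take $g_l(x)=l\tanh(x/l)$. Then $\operatorname{Var}_Lg_l\le\operatorname{Var}L$ and $\int g_l'\,dL\to1$. ∎

We turn to the construction of a procedure. Write $f(\cdot,\theta,G)=\int f(\cdot,\theta,y)\,dG(y)$. At the point $(\theta,\Gamma)$ under study, with $\theta\in\Theta$, assume that

**(A2)** As elements of $L_1(\mu)$, $f(\cdot,\theta',G)\ne f(\cdot,\theta,G)$ for all $\theta'\in\bar\Theta\setminus\{\theta\}$, and $\dot f(\cdot,\theta,G)\neq0$.

Observe that

(2) Assumption (A2) implies $C\ge C_1>0$, by (1.3) applied to a suitable indicator function of $X_1$. Example 1.1 satisfies (A1), and it satisfies (A2) at every $(\theta,\Gamma)$.

Put $m=\lceil n^{3/4}\rceil$.

*Definition 1.3.* Let $\Lambda_n$ be laws on $\Xi^n$. We say that $(\theta_n,\Lambda_n)$ *approaches* $(\theta,\Gamma)$ if $\theta_n\to\theta$ and the following holds for every $k$ and every bounded measurable $v$ on $\Xi^k$. The averages of $v(\xi_{t+1},\ldots,\xi_{t+k})$ over $0\le t\le m-k$ and over $0\le t\le n-k$ both tend to $\int v\,d\Gamma_k$ in $\Lambda_n$-probability.

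(3) By the ergodic theorem, the condition on the averages holds if $\Lambda_n$ is contiguous to $\Gamma_n$. It also holds if the $\Lambda_n$ come from stationary laws whose marginals of each fixed dimension tend in total variation to those of $\Gamma$. To see this, split a long average into averages of $l$ consecutive terms. Their common mean absolute error tends to its value under $\Gamma$, which is small for large $l$.

*The pilot estimate.* At the first $m$ instants choose $\delta_t$ by tossing a fair coin. Let $(A_l)$ be a countable algebra generating the Borel sets of $\mathcal X$. Define
$$e(x)=(2^{-l}1_{A_l}(x))_{l\ge1}\in\ell_2,\qquad u(\theta,y)=\int e(x)f(x,\theta,y)\,d\mu(x).$$
Let $U_n$ minimise, over a grid of mesh $1/n$ in $\bar\Theta$, the norm of
$$Q_n(\theta'):=\frac2m\sum_{t\le m}\{\delta_te(X_t)-(1-\delta_t)u(\theta',\xi_t)\}.$$

**Lemma 1.4.** *Assume (A2). If $(\theta_n,\Lambda_n)$ approaches $(\theta,\Gamma)$, then $U_n-\theta_n=O_P(n^{-3/8})$.*

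*Proof.* Given $\xi$, $Q_n(\theta_n)$ is an average of independent, centred, bounded vectors. Hence $\|Q_n(\theta_n)\|=O_P(m^{-1/2})$.

Put $\bar u=\int u(\cdot,y)\,dG(y)$. By (1.1), the functions $-\dot Q_n$ are uniformly Lipschitz, with $l$-th coordinate $O(2^{-l})$. They converge in probability to the derivative of $\bar u$ at each point and in each coordinate, and therefore uniformly in norm.

The divided difference of $\bar u$ extends continuously to $\bar\Theta^2$, and by (A2) it does not vanish on $\bar\Theta\times\{\theta\}$. So there is $\kappa>0$ such that, with probability tending to one,
$$\|Q_n(\theta')-Q_n(\theta_n)\|\ge\kappa|\theta'-\theta_n|\quad\text{for all }\theta'.$$
Comparing $U_n$ with the grid point nearest to $\theta_n$ gives $\kappa|U_n-\theta_n|\le2\|Q_n(\theta_n)\|+O(1/n)$. ∎

We next reduce the choice of schedule and kernel to a countable list which does not depend on $(\theta,\Gamma)$. For each $t$ fix a countable algebra generating the Borel sets of $[0,1]\times(\mathcal X\sqcup\Xi)^t$. Call a rule or a statistic *simple* if it takes finitely many rational values, each on a set of the appropriate algebra.

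*Definition 1.4.* A *plan* is a schedule $D^\lambda$ together with the function $\theta'\mapsto\Psi(\theta')$ of (1.4), where $D$ has simple rules, $F$ is simple and $\lambda$ is rational.

List the plans, and let the $j$-th have length $k_j$ and function $\Psi_j$. By (1.1), each $\Psi_j$ is bounded together with its first two derivatives. Inserting copies of the plan with $k=1$ and $F=0$, we arrange that $k_j$, $|\Psi_j|$, $|\dot\Psi_j|$ and $|\ddot\Psi_j|$ are all at most $j$. Put
$$\rho_j(\theta',y):=E_{\theta'}\{-2\dot\Psi_j(\theta')-\Psi_j(\theta')^2\mid\xi=y\},\qquad \gamma_j:=\frac1{k_j}\int\rho_j(\theta,y)\,d\Gamma_{k_j}(y).$$

(4) We have $E_{\theta'}\{\Psi_j(\theta')\mid\xi=y\}=0$ for all $\theta'$ and $y$. Also
$$\rho_j=2\dot b_F-b_{F^2}/(1-\lambda)-b_F^2/\lambda.$$
Thus $\rho_j$ is bounded and Lipschitz in $\theta'$, uniformly in $y$, and $k_j\gamma_j$ is the value of the kernel $\Psi_j(\theta)$.

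**Lemma 1.5.** *For every $(\theta,\Gamma)$, $\sup_j\gamma_j=C$.*

*Proof.* By (4), $\gamma_j\le C$. Conversely, take a schedule $D$ of length $k$ and a kernel $\Psi_0$ for it. Choose a simple $F$ close to $\Psi_0$ in $L_2$.

Then choose simple rules $d'_t$ which agree with $d_t$ at $(\omega,W_1,\ldots,W_{t-1})$ outside events of small probability. The data $W'$ of the new schedule equal $W$ outside the union of these $k$ events. As $F$ is bounded, $\|F(W')-\Psi_0(W)\|$ can thus be made arbitrarily small.

For the new schedule, $EFS_k$, $\|F\|$ and $\|b_F\|$ are then arbitrarily close to $E\Psi_0S_k$, $\|\Psi_0\|$ and $0$. By (1.5), for every rational $\lambda\in(0,1)$,
$$k\sup_j\gamma_j\ge2E\Psi_0S_k-E\Psi_0^2/(1-\lambda).$$
Let $\lambda\to0$. ∎

*The procedure.* Put $N=\lceil\log n\rceil$. After the pilot period, divide time into $M=\lfloor(n-m)/N^2\rfloor$ *frames* of length $N^2$.

To use plan $j\le N$ in frame $i$, skip a number of instants uniformly distributed on $\{0,\ldots,k_j-1\}$. Then run the plan, with fresh randomisation, on each of the next $\lfloor N^2/k_j\rfloor-1$ blocks of length $k_j$. Unused instants are observed directly and ignored. Let $\Phi_i(\theta')$ be the sum of $\Psi_j(\theta')$ over these blocks, and put $R_i=-2\dot\Phi_i-\Phi_i^2$. Then
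$$|\Phi_i|,\ |\dot\Phi_i|,\ |\ddot\Phi_i|\le N^3,\qquad |R_i|\le3N^6,\qquad|\dot R_i|\le4N^6. \tag{1.7}$$

Independently of everything else, each frame is a *trial* frame with probability $1/N$ and a *working* frame otherwise. A trial frame uses a plan drawn uniformly from $1,\ldots,N$. Put $\hat r_{ij}=N^2R_i(U_n)$ if frame $i$ is a trial of plan $j$, and $\hat r_{ij}=0$ otherwise. A working frame $i$ uses plan $j\le N$ with probability
$$p_{ij}\propto\exp\Big(n^{-1/2}\sum_{l<i}\hat r_{lj}\Big).$$
Writing $\sum^*$ for a sum over the working frames, define
$$T_n^*:=U_n-\frac{\sum^*\Phi_i(U_n)}{\sum^*\dot\Phi_i(U_n)}, \tag{1.8}$$
with $T_n^*=U_n$ if the denominator vanishes.

Let $\mathcal F_n$ be generated by $\xi$, the pilot data, the types and plan numbers of all frames, and the observations and internal randomisation of the trial frames.

(5) Nothing observed in a working frame affects any other frame. Given $\mathcal F_n$, the working frames are therefore independent, and under $\theta_n$ the variables $\Phi_i(\theta_n)$ of these frames have mean zero.

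Put
$$A:=-\sum\nolimits^*E_{\theta_n}\{\dot\Phi_i(\theta_n)\mid\mathcal F_n\},\qquad V:=\sum\nolimits^*E_{\theta_n}\{\Phi_i(\theta_n)^2\mid\mathcal F_n\},$$
and let $v_n=v_n(\theta_n):=nV/A^2$, with $v_n=0$ if $A=0$.

**Lemma 1.6.** *Assume (A2), and let $(\theta_n,\Lambda_n)$ approach $(\theta,\Gamma)$. Then $v_n\le1/C+o_P(1)$. Moreover, for every bounded uniformly continuous $g$,*
$$E\{g(\sqrt n(T_n^*-\theta_n))\mid\mathcal F_n\}-\int g\,d\mathcal N(0,v_n)\to0\quad\text{in probability}.$$

*Proof.* Let $r_{ij}$ be the mean of $R_i(\theta_n)$, given $\xi$, when frame $i$ uses plan $j$. Given $\xi$ and the initial skip, the terms of $\Phi_i(\theta_n)$ are independent and centred. Averaging over the skip shows that $k_jr_{ij}$ is the sum of $\rho_j(\theta_n,\xi_t,\ldots,\xi_{t+k_j-1})$ over all but at most $2k_j$ instants $t$ of the frame. By (4) and Definition 1.3, for each fixed $j$,
$$n^{-1}\sum_ir_{ij}\to\gamma_j\quad\text{in probability}. \tag{1.9}$$

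We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $M$ rounds of arbitrary rewards in $[-K,K]$, exponential weights with rate $\eta$ over $N$ choices fall short of the best choice by at most $\eta^{-1}\log N+\eta MK^2/2$. Here $K=3N^8$ and $\eta=n^{-1/2}$, so
$$\sum_i\sum_{l\le N}p_{il}\hat r_{il}\ge\sum_i\hat r_{ij}-o(n). \tag{1.10}$$

Given $\xi$ and the history before frame $i$, the mean of $\hat r_{il}$ is within $4N^6|U_n-\theta_n|$ of $r_{il}$. A sum of $M$ martingale differences bounded by a power of $N$ is $o_P(n)$. By Lemma 1.4 we may thus replace $\hat r$ by $r$ on both sides of (1.10), with error $o_P(n)$.

Now $2A-V$ is the sum, over the working frames, of $r_{il}$ for the plan $l$ actually used. The same martingale bound gives
$$2A-V=(1-1/N)\sum_i\sum_lp_{il}r_{il}+o_P(n).$$
By (1.9), $2A-V\ge n\gamma_j-o_P(n)$ for every fixed $j$. Lemma 1.5 then yields
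$$2A-V\ge nC-o_P(n). \tag{1.11}$$
Since $V(2A-V)\le A^2$, it follows that $v_n\le1/C+o_P(1)$. Also, with probability tending to one, $A\ge nC/4$ and $V\le2A$.

By (1.7), Lemma 1.4 and Taylor's formula,
$$\sum\nolimits^*\{\Phi_i(U_n)+(\theta_n-U_n)\dot\Phi_i(U_n)\}=\sum\nolimits^*\Phi_i(\theta_n)+O_P(Nn^{1/4}).$$
Similarly, using (5), $-\sum^*\dot\Phi_i(U_n)=A+o_P(n)$. Hence
$$\sqrt n(T_n^*-\theta_n)=\{1+o_P(1)\}\frac{\sqrt n}A\sum\nolimits^*\Phi_i(\theta_n)+o_P(1).$$
Given $\mathcal F_n$, the terms $\sqrt n\,\Phi_i(\theta_n)/A$ are independent and centred, with total variance $v_n$. On $\{A\ge nC/4\}$ they are uniformly $O(N^3/\sqrt n)$. Lindeberg's theorem completes the proof. ∎

We can now state the main result. Let $\mathcal V_l$ be the set of pairs $(\theta',\Gamma')$ such that $|\theta'-\theta|\le1/l$, $\Gamma'$ is stationary and ergodic, and $\Gamma'_l$ is within $1/l$ of $\Gamma_l$ in total variation.

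**Theorem 1.7.** *Assume (A1). Let $\theta\in\Theta$, let $\Gamma$ be stationary and ergodic, and suppose that (A2) holds at $(\theta,\Gamma)$.*

(a) *If a procedure is regular at $(\theta,\Gamma)$ with limit $L$, then $\operatorname{Var}L\ge1/C$. Equality holds only if $L$ is normal.*

(b) *The procedure (1.8), which depends on neither $\theta$ nor $\Gamma$, is regular at $(\theta,\Gamma)$ with limit $\mathcal N(0,1/C)$.*

(c) *Let the loss $\ell(x)\ge0$ be a bounded, continuous, non-decreasing function of $|x|$. Every procedure satisfies*
$$\lim_{l\to\infty}\ \liminf_{n\to\infty}\ \sup_{(\theta',\Gamma')\in\mathcal V_l}E_{\theta',\Gamma'}\,\ell(\sqrt n(T_n-\theta'))\ \ge\ E\,\ell(Z/\sqrt C). \tag{1.12}$$
*For the procedure (1.8) equality holds, also with $\limsup$ in place of $\liminf$.*

*Proof.* (a) Let $g$ be bounded with a bounded continuous derivative. Put
$$b_n=E_\theta\{g(\sqrt n(T_n-\theta))\mid\xi\}-\int g\,dL,$$
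and let $K>0$ bound $|b_n|$. The laws $\Lambda_n$ with $\Gamma_n$-density proportional to $1+b_n/(2K)$ are contiguous to $\Gamma_n$. By regularity, the mean of $b_n$ tends to zero under both $\Gamma_n$ and $\Lambda_n$. Hence $\int b_n^2\,d\Gamma_n\to0$. Lemma 1.3 gives (1.6) for all such $g$, and the variance bound.

Suppose $\operatorname{Var}L=1/C$. Apply (1.6) to $g_l+ag$ and let $l\to\infty$. This gives
$$\Big(1+a\int g'\,dL\Big)^2\le C\operatorname{Var}_L(x+ag(x))$$
for all real $a$, with equality at $a=0$. So $\int g'\,dL=C\operatorname{Cov}_L(x,g(x))$. Taking sines and cosines for $g$ gives the differential equation of a normal characteristic function.

(b) Let $\theta_n=\theta+h/\sqrt n$, and let $\Lambda_n$ be contiguous to $\Gamma_n$. Lemma 1.6 applies by (3), so it is enough to show that $v_n(\theta_n)\to1/C$ in probability.

The $\sigma$-field $\mathcal F_n$ involves only the outputs of the pilot period and the trial frames. Their positions are independent of the outputs, and their expected number is at most $m+n/N=o(n)$. By (1.1), the laws induced on $\mathcal F_n$ by $(\theta_n,\Lambda_n)$ and $(\theta,\Lambda_n)$ differ by $o(1)$ in total variation.

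By (1.1) and (1.7), replacing $\theta_n$ by $\theta$ in the definitions of $A$ and $V$ changes them by $o(n)$. In view of (1.11), $v_n(\theta_n)-v_n(\theta)\to0$ in probability. By these two facts and contiguity, it suffices to prove that $v_n(\theta)\to1/C$ under $(\theta,\Gamma)$.

Take a subsequence along which $v_n(\theta)$ converges in law to a variable $v$. By Lemma 1.6, $0\le v\le1/C$. The same two facts, with $\Lambda_n=\Gamma_n$, show that for every $h$
$$\sqrt n(T_n^*-\theta_n)\Rightarrow\sqrt v\,Z\quad\text{under }(\theta_n,\Gamma),$$
where $Z$ is independent of $v$. For odd $g$ as in Lemma 1.3, Lemma 1.6 gives $E\{g(\sqrt n(T_n^*-\theta))\mid\xi\}\to0$ in probability. Lemma 1.3 now yields $Ev\ge1/C$. Hence $v=1/C$ a.s.

(c) Inequality (1.12) is proved in Appendix A. For the upper bound, let $l_n\to\infty$ along any sequence of sample sizes, and pick any points of $\mathcal V_{l_n}$. By (3) they approach $(\theta,\Gamma)$. By Lemma 1.6, the risk of $T_n^*$ at these points has upper limit at most $E\ell(Z/\sqrt C)$. A diagonal argument finishes the proof. ∎

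Inequality (1.3) also limits an experimenter who knows $\Gamma$ completely. No regularity is asked of the procedure here.

**Corollary 1.8.** *Assume (A1), and let the stationary ergodic law $\Gamma$ be known. Under any schedule of length $n$, the Fisher information about $\theta$ is at most $4nC(\theta,\Gamma)$. For Lebesgue almost every $\theta$, every procedure satisfies*
$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le K/\sqrt n}nE_{\theta',\Gamma}(T_n-\theta')^2\ge\frac1{4C(\theta,\Gamma)} .$$
*The constant 4 cannot be lowered.*

*Proof.* The score of the data is $F=E(S_n\mid W)$. By (1.3), $\|F\|^2\le2\sqrt{nC}\,\|F\|$, which is the first claim.

By Lemma 1.5, $C(\cdot,\Gamma)$ is bounded and measurable. Let $\theta$ be one of its Lebesgue points. Take the prior density proportional to $\cos^2\{\pi\sqrt n(\theta'-\theta)/(2K)\}$ on the stated interval. Its Fisher information is $\pi^2n/K^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum of the prior information and the average information of the data. This sum is at most $n\{\pi^2/K^2+4C(\theta,\Gamma)+o(1)\}$.

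Finally, take Example 1.1 with i.i.d. $\mathcal N(0,\tau^2)$ noise. The mean of $n$ outputs has variance $(\tau^2+\sigma^2)/n$. Cases I and IV below give $1/C=(\tau+\sqrt{\tau^2+\sigma^2})^2$. The ratio of $1/C$ to $\tau^2+\sigma^2$ tends to 4 as $\sigma\to0$. ∎

It remains to evaluate $C$. For $0\le a\le1$ put
$$I(a):=\inf_{\phi\in L_2(G)}\big\{a\,\|E(S_1-\phi(\xi_1)\mid X_1)\|^2+(1-a)\|\phi\|^2\big\}.$$
For $a=p/(p+q)$ this is the information per observation, $I^{III}/(p+q)$, in the model of Bhanja and Ghosh with $p$ indirect and $q$ direct observations.

**Theorem 1.9.** *Assume (A1), and let $\Gamma$ be stationary and ergodic. Then*
$$\sup_aI(a)=C_1\le C\le I_0 .$$

*Case I. If the noise is i.i.d., then $C=C_1$.*

*Case II. If the noise is Markov of order $d$, then $0\le C-C_k/k\le2dI_0/k$ for every $k>2d$.*

*Case III. If $\Xi$ is finite and the noise has entropy rate zero, then $C=I_0$.*

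*Case IV. In Example 1.1, let the noise be Gaussian with non-singular covariance matrices $\Sigma_k$. Then*
$$C_k=\min_{z\in\mathbf R^k}\ \max_{\delta\in\{0,1\}^k}(\delta-z)^{\top}(\Sigma_k+\sigma^2\operatorname{diag}\delta)^{-1}(\delta-z).$$

*Case V. In Example 1.1, let each $\Gamma_k$ have a Lebesgue density $p_k$ with finite Fisher information for location in $\mathbf R^k$. Put $\chi=-\nabla p_k/p_k$ and*
$$J_k:=\sup E\Big(\sum_{t\le k}x_t\chi_t(\xi)\Big)^2,\qquad J:=\sup_kJ_k/k\le\infty,$$
*where the first supremum is over all signs $x_t=x_t(\omega,\xi_1,\ldots,\xi_{t-1})\in\{-1,1\}$. Then $C\le J/4$ for every $\sigma$, and $C\to J/4$ as $\sigma\to0$.*

The proof is given in Appendix B.

*Remark 1.1.* Among all noises with a given marginal, the independent one is the least favourable. In that case the rate is the Hasminskii–Ibragimov information at the best sampling ratio. The gain from dependence has no uniform bound. For a Gaussian autoregression of order one, with coefficient $\alpha$ and innovation variance $\tau^2$, the innovation argument of Case IV gives $J_k=\max_x x^\top\Sigma_k^{-1}x$. Hence $J=(1+|\alpha|)^2/\tau^2$, and
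$$C/C_1\to(1+|\alpha|)/(1-|\alpha|)\quad\text{as }\sigma\to0 .$$

*Remark 1.2.* Suppose that $\sigma=0$ in Case V and that the law of the noise is known up to a common location. Under any schedule the scores for $\theta$ and for the location are $\sum\delta_t\chi_t$ and $\sum\chi_t$. The efficient information for $\theta$ is therefore at most $J_n/4$. So, in the limit of small source noise, nothing is lost by not knowing the shape or the dependence structure of the noise.

*Remark 1.3.* Lemma 1.6 uses the convergence of only countably many averages. Its conclusion thus holds in the fixed set-up, where the $\xi_t$ are constants, for $\Gamma$-almost every sequence. Also, $-\sum^*\dot\Phi_i(U_n)$ and $\sum^*\Phi_i(U_n)^2$ estimate $A$ and $V$ to within $o_P(n)$. Under the hypotheses of Theorem 1.7, they give a consistent estimate of $1/C$ and asymptotically exact confidence intervals.

*Remark 1.4.* The results have the following limits. The noise does not react to the measurements, and a prescribed ratio of direct to indirect observations is not treated. Part (a) of Theorem 1.7 bounds the variance but does not assert a convolution representation. The neighbourhoods in part (c) constrain only finite dimensional marginals. The procedure proves attainability, and no rate of approach to its limit is claimed.

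## Appendix A

*Proof of (1.12).* We compare $\Gamma$ with processes made of independent blocks. Such processes are also used in a recent study of efficiency in time series moment models (arXiv:2612.30007). The auxiliary normal observation below is a device of Armstrong (2022).

Fix $l$, $\varepsilon>0$ and $k>2l^2$. The function $H(D,\cdot)^{1/2}$ is 1-Lipschitz for every $D$. By Lemma 1.2 there is therefore a bounded $\phi$, with mean zero, such that $H(D,\phi)\le C_k+\varepsilon$ for all $D$.

For small $a$, form a process from independent blocks with law $(1-a\phi)\,d\Gamma_k$, and place the time origin uniformly at random within a block. Its law $\Gamma^a$ is stationary. It is ergodic because a shift invariant event is also invariant under the shift of the i.i.d. blocks. A window of length $l$ meets two blocks with probability less than $1/(2l)$. Hence $(\theta+a,\Gamma^a)\in\mathcal V_l$ for small $a$.

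Put $a=h/\sqrt n$. Reveal the position of the origin, whose law does not depend on $a$. Setting $a=0$ on the two incomplete blocks at the ends changes the experiment by $o(1)$ in total variation.

The joint law $P_a$ of the noise and outputs in a complete block is differentiable in quadratic mean at $a=0$, with score $Y=S_k-\phi$. Let $Y_n$ be $Y$ truncated at $\pm n^{1/4}$ and then centred. The Hellinger distance between $P_a$ and $(1+aY_n)\,dP_0$ is $o(n^{-1/2})$. We may therefore use the latter law in every complete block, at a further cost of $o(1)$ in total variation. As $\ell$ is bounded, these changes do not affect limiting risks.

The likelihood ratio of the data is now $\prod_i(1+a\zeta_i)$. Here $\zeta_i$ is the conditional mean, under $a=0$, of the copy of $Y_n$ in block $i$, given the data up to the end of that block. Given the earlier data, the procedure acts on block $i$ as a schedule of length $k$. So under $a=0$ the $\zeta_i$ are martingale differences with $|\zeta_i|\le2n^{1/4}$, and for large $n$
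$$E(\zeta_i^2\mid\text{past})\le C_k+2\varepsilon .$$

Put $c=C+2\varepsilon$ and $q_n=n^{-1}\sum_iE(\zeta_i^2\mid\text{past})$. Then $q_n\le c$, and $n^{-1}\sum\zeta_i^2-q_n$ has mean zero and variance $O(n^{-1/2})$. Give the statistician one more observation $Z'$, whose conditional law is $\mathcal N(h\sqrt{c-q_n},1)$. The log likelihood ratio becomes
$$h\Delta_n-\tfrac12h^2c+o_P(1),\qquad\Delta_n=n^{-1/2}\sum_i\zeta_i+\sqrt{c-q_n}\,Z' .$$

Under $h=0$, write $Z'$ as a sum of $n$ independent $\mathcal N(0,1/n)$ variables. Then $\Delta_n$ is a martingale sum which satisfies the conditional Lindeberg condition, and its conditional variances add up to $c$. Hence $\Delta_n\Rightarrow\mathcal N(0,c)$ (Hall and Heyde, 1980, Corollary 3.1).

For experiments with this expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}E_h\,\ell(\sqrt n(T_n-\theta)-h)\ge E\ell(Z/\sqrt c).$$
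Let $\varepsilon\to0$. ∎

## Appendix B

*Proof of Theorem 1.9.* A schedule of length one amounts to a probability $a$ of observing the output. By the proof of Lemma 1.2, its best kernel has value $I(a)$. With Lemma 1.1, this gives the first display.

*Cases I and II.* Case I is Case II with $d=0$ and $k=1$, so we allow $d\ge0$.

Take $\phi$ from Lemma 1.2. Call the first $d$ and the last $d$ instants of a block of length $k$ its *ends*, and the rest its *interior*. Let $\bar\phi$ be the conditional mean of $\phi$ given the noise on the ends, and put $\phi'=\phi-\bar\phi$. Let $S'$ be the sum of the scores over the interior. If a schedule observes both ends directly, then
$$E(S_k-\phi\mid W)=E(S'-\phi'\mid W)-\bar\phi,$$
and the two terms on the right are orthogonal. For such schedules, therefore,
$$\|E(S'-\phi'\mid W)\|^2\le C_k. \tag{B.1}$$

Let $n=l(k-d)+d$. Cover $\{1,\ldots,n\}$ by $l$ blocks of length $k$, consecutive blocks sharing an end. Take any schedule $D$ of length $n$, and enlarge its data by the noise and the outputs on all the ends. Let $\zeta_i$ be the conditional mean, given the enlarged data, of the copy $S_i'-\phi'_i$ in block $i$.

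Given the noise on the ends, the interiors are independent, and the decisions depend only on what has been observed. Hence $\zeta_i$ is a function of the noise on the two ends of block $i$ and of the decisions and observations in its interior. It has mean zero given all the ends and the data preceding that interior. So the $\zeta_i$ are orthogonal to each other and to the scores on the ends.

Given the noise on its left end, the rest of block $i$ is independent of the earlier data. These data can therefore be simulated from the left end and a random device. Thus $\zeta_i$ has the law of the conditional mean in (B.1) for some schedule observing both ends, and $E\zeta_i^2\le C_k$. It follows that
$$H\Big(D,\sum_i\phi_i'\Big)\le lC_k+(l+1)dI_0 .$$
By Lemma 1.2 the right side bounds $C_n$. Letting $l\to\infty$ gives $(k-d)C\le C_k+dI_0$. Since $C\le I_0$, the claim follows.

*Case III.* Observe the noise directly with probability $\lambda\in(0,1)$, independently at each instant. Let $\hat\xi_t$ be a most probable value of $\xi_t$ given the earlier coins and direct observations. Let $h_t$ be the corresponding conditional entropy, in natural units. Then $P(\hat\xi_t\ne\xi_t)\le h_t$.

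By the chain rule, $\lambda\sum_{t\le k}h_t$ is the entropy of the direct observations given the coins. This is at most the entropy of $\Gamma_k$, which is $o(k)$. So the expected number of wrong predictions is $o(k)$.

For each $y$, let $\tilde s(\cdot,y)$ be bounded with mean zero under $f(\cdot,\theta,y)$. Put $\beta(y',y)=\int\tilde s(x,y')f(x,\theta,y)\,d\mu(x)$ and
$$\Psi=\sum_{t\le k}\Big\{\delta_t\,\tilde s(X_t,\hat\xi_t)-(1-\delta_t)\frac{1-\lambda}\lambda\,\beta(\hat\xi_t,\xi_t)\Big\}.$$
Given $\xi$, the terms are bounded martingale differences, so $\Psi$ is a kernel. Since $\beta(y,y)=0$, its value is
$$k(1-\lambda)\{2E\tilde s(X_1,\xi_1)S_1-E\tilde s(X_1,\xi_1)^2\}+o(k).$$
Divide by $k$ and let $k\to\infty$. Then let $\tilde s\to s$ in $L_2$ and $\lambda\to0$, to get $C\ge I_0$.

*Case IV.* We may suppose that the noise has mean zero. Put
$$K_\delta=(\Sigma_k+\sigma^2\operatorname{diag}\delta)^{-1},\qquad q_\delta(z)=(\delta-z)^\top K_\delta(\delta-z),$$
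and let $\tilde\xi_t=W_t-\theta\delta_t$. Here $S_k=\sum_t\epsilon_t/\sigma^2$. Take $\phi=z^\top\Sigma_k^{-1}\xi$. The conditional law of $(\xi,\epsilon)$ given the data is the same as if the realised $\delta$ had been fixed in advance. Hence
$$E(S_k-\phi\mid W)=(\delta-z)^\top K_\delta\tilde\xi. \tag{B.2}$$

Write $K_\delta=L_\delta^\top L_\delta$, where $L_\delta$ is the lower triangular matrix producing standardised innovations. Its $t$-th row depends only on $\delta_1,\ldots,\delta_t$. Given the past, $(L_\delta\tilde\xi)_t$ is standard normal and $(L_\delta(\delta-z))_t$ is known. So $H(D,\phi)=Eq_\delta(z)$, and Lemma 1.2 gives $C_k\le\min_z\max_\delta q_\delta(z)$.

Conversely, let $z$ attain this minimum. Then zero is a convex combination of the gradients of those $q_\delta$ which attain the maximum at $z$. That is, $\sum_\delta w_\delta K_\delta(\delta-z)=0$ for a probability vector $w$ carried by the maximising $\delta$. Draw $\delta$ from $w$ in advance. The statistic $\Psi$ in (B.2) is then a kernel, and its value is
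$$2E\Psi(S_k-\phi)-E\Psi^2=E\Psi^2=\max_\delta q_\delta(z).$$

*Case V.* Given $\omega$ and $\epsilon$, the observations have density $p_k\big((w_t-\delta_t\theta-\delta_t\epsilon_t)_{t\le k}\big)$ on the set where the schedule produces $\delta$. Differentiating in $\theta$ gives
$$EFS_k=E\Big(F\sum_t\delta_t\chi_t(\xi)\Big) \tag{B.3}$$
for bounded statistics $F$, and hence for square integrable ones.

A kernel is orthogonal to $\sum_t\chi_t(\xi)$. For kernels we may therefore replace $\delta_t$ in (B.3) by $x_t/2$, where $x_t=2\delta_t-1$. These signs are admissible in the definition of $J_k$, with $(\omega,\epsilon)$ as the random device. Thus $C_k\le J_k/4$.

Conversely, fix admissible signs $x_t(\cdot)$ and a bounded Borel function $g(\omega,y)$. Let $\iota$ be an independent fair sign. With $\tilde\xi_t=W_t-\theta\delta_t$, use the schedule and statistic
$$\delta_t=\tfrac12\{1+\iota\,x_t(\omega,\tilde\xi_1,\ldots,\tilde\xi_{t-1})\},\qquad F=\iota\,g(\omega,\tilde\xi).$$
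The vector $\tilde\xi$ is one of the $2^k$ vectors $(\xi_t+\delta_t\epsilon_t)_{t\le k}$, and $\xi$ has a density. By continuity of translation in $L_1$, any bounded Borel function of $(\omega,\tilde\xi)$ tends in probability, as $\sigma\to0$, to the same function of $(\omega,\xi)$. Hence
$$\|F\|\to\|g\|,\qquad\|b_F\|\to0,\qquad EFS_k\to\tfrac12E\Big(g\sum_tx_t\chi_t\Big),$$
the last by (B.3). Apply (1.3), and take the supremum over $g$ and over the signs. This gives $\liminf_{\sigma\to0}C_k\ge J_k/4$ for every $k$, and the claim follows from (1.2). ∎

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, **32**, 48–77.

Bhanja, J. and Ghosh, J. K. (1992). Efficient estimation with many nuisance parameters (Part III). *Sankhyā*, Ser. A, **54**, 297–308.

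Bickel, P. J. and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. *Teor. Veroyatnost. i Primenen.*, **38**, 233–258.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*, Cambridge University Press.

Dai, J., Gradu, P. and Harshaw, C. (2023). Clip-OGD: an experimental design for adaptive Neyman allocation in sequential experiments. *Advances in Neural Information Processing Systems*.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Ann. Statist.*, **25**, 786–817.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Glynn, P., Johari, R. and Rasouli, M. (2020). Adaptive experimental design with temporal interference: a maximum likelihood approach. arXiv:2006.05591.

Godambe, V. P. (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, **31**, 1208–1211.

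Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *J. Bus. Econom. Statist.*, **29**, 96–108.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press, New York.

Hasminskii, R. Z. and Ibragimov, I. A. (1983). On asymptotic efficiency in the presence of an infinite dimensional nuisance parameter. *Lecture Notes in Math.*, **1021**, 195–229, Springer, New York.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, **47**, 663–685.

Kiefer, J. and Wynn, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Ann. Statist.*, **12**, 431–450.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Ann. Statist.*, **15**, 112–133.

*Semiparametric efficiency bounds for moment restriction models with time series observations* (2026). Preprint, arXiv:2612.30007.

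van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Ziv, J. and Lempel, A. (1978). Compression of individual sequences via variable-rate coding. *IEEE Trans. Inform. Theory*, **24**, 530–536.
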